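# Convergence and Non-Convergence of On-Line Gradient Methods for Two-Layer Neural Networks on Large Gaussian Training Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** The on-line gradient method with a constant step size and a fixed order of examples is studied for networks with $n$ inputs, one output and no hidden layer. The $J$ training inputs are Gaussian, $\ln J=o(n)$, and each desired output depends randomly on one linear function of its input. The error function has three bounded derivatives and need not be convex. An explicit exponent is attached to each stable equilibrium of a planar differential equation. If it is negative and $J\ge Cn$, the method converges to a cycle with high probability from any given initial vector over the basin of the equilibrium. If it is positive, $J\ge Cn\ln n$ and a nondegeneracy condition holds, then with high probability every cycle over a given compact part of the basin is unstable. For linear regression with Gaussian noise, this determines the exact critical step size for the log-cosh error. It does the same for two non-convex errors, as regards cycles of norm $O(\sqrt n)$.

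**Key words:** on-line gradient method; feedforward neural network; limit cycle; critical step size.

**Classification:** AMS(2020) 68T07, 37H15, 60B20

## 1. Introduction

The on-line gradient method (OGM) runs repeatedly through a finite training set and corrects the weights after each example. Li, Wu and Zhang [1] studied its convergence with a constant step size, for nonlinear networks of structure $n$-1 and general error functions. They proved that the gradient tends to zero if the step is small and the inputs are linearly independent. This allows at most $n$ examples.

When the examples cannot all be fitted, the corrections do not die out. The question is then whether the weights approach a cycle whose period is one pass. This holds for linear networks with square error and small steps [2]. For convex errors, bounded orbits and steps below the classical bound $2/(\text{largest curvature})$, it follows from the theory of averaged maps [3]. For non-convex errors, results such as [4, 5] let the step size tend to zero.

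For Gaussian inputs that are each used once, learning is described by a few differential equations [6–8]. High-dimensional descriptions of repeated passes are given in [9] and, for least squares in a fixed order, in [10]. They let the dimension tend to infinity before the number of passes, so they do not decide convergence on a given training set.

We treat this question for large Gaussian training sets and smooth, possibly non-convex errors $F$, with the number of passes tending to infinity first. The deciding quantity is
$$\Lambda=\eta^2\,\mathbb E[(F'')^2]-2\eta\,\mathbb E[F''],$$
where $\eta$ is the step size and the expectation is taken at a stable equilibrium of the one-pass equations. If $\Lambda<0$ and $J\ge Cn$, then OGM started in the basin converges linearly to a cycle with high probability. If $\Lambda>0$ and $J\ge Cn\ln n$, then under a nondegeneracy condition a compact part of the basin carries, with high probability, no stable cycle at all. To our knowledge, neither statement was known.

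The exponent is an analogue of the criterion for chaos in random recurrent networks [11]. The comparison of two trajectories through their Gaussian correlation is familiar from [11, 12]. First moment counts of stable equilibria were made for Gaussian vector fields in [13], and the passage from instability to non-convergence almost everywhere follows [14]. The new ingredients are a contraction estimate that remains valid when the examples are reused, and a symmetry that randomizes the Jacobian of a cycle while keeping the cycle closed.

Section 2 contains the model, five lemmas and three preliminary theorems. The two main theorems are proved in Section 3. Section 4 compares the assumptions with those of [1] and treats some usual error functions.

## 2. Preliminary Theorems

Let $\{\xi^j,O^j\}_{j=1}^J\subset R^n\times R$ be the training examples. The energy function is
$$E(\omega)=\sum_{j=1}^JF(\omega\cdot\xi^j,O^j),\tag{2.1}$$
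where $F$ includes the activation function. Put $\varphi(x,O)=\eta\,\partial_xF(x,O)$, and let primes on $\varphi$ denote derivatives in $x$. OGM is the iteration
$$\omega^{mJ+j}=\Phi_j(\omega^{mJ+j-1}),\qquad \Phi_j(\omega)=\omega-\varphi(\omega\cdot\xi^j,O^j)\xi^j,\tag{2.2}$$
for $j=1,\dots,J$ and $m=0,1,\dots$. Write $\Phi=\Phi_J\circ\cdots\circ\Phi_1$.

A *cycle* is an orbit $\bar\omega^0,\dots,\bar\omega^J$ with $\bar\omega^J=\bar\omega^0$. Its *multiplier* is the spectral radius of $D\Phi(\bar\omega^0)$. OGM *converges to the cycle* if $\omega^{mJ}\to\bar\omega^0$.

Fix a teacher vector $\omega^*$ with $\|\omega^*\|^2=n$, and let $\omega^\perp$ be the part of $\omega$ orthogonal to it. The *parameters* of $\omega$ are
$$p(\omega)=(\mu,q)=\big(\omega\cdot\omega^*/n,\ \|\omega^\perp\|^2/n\big)\in\Pi:=R\times[0,\infty).$$
An orbit *lies over* $K\subset\Pi$ if the parameters of all its points belong to $K$.

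Let $\pi(\cdot|s)$ be a probability kernel. The symbol $\mathbb E_p$ means that $S,Z$ are independent standard normal variables, $O\sim\pi(\cdot|S)$, and functions are evaluated at $(x,O)$ with $x=\mu S+\sqrt qZ$. We use the following assumptions, in which $F,\pi,\eta$ do not depend on $n$.

**(A1)** The examples are independent, $\xi^j\sim N(0,I/n)$, $O^j\sim\pi(\cdot|\omega^*\cdot\xi^j)$, and $\ln J=o(n)$.

**(A2)** $F$ is measurable, $F(\cdot,O)\in C^3$, and $|\varphi|,|\varphi'|,|\varphi''|\le L$ for some $L\ge1$.

**(A3)** There is a probability measure $\pi_0$ with $\pi(\cdot|s)\le Ce^{Cs^2}\pi_0$. Moreover, put $\gamma=\min(|\varphi|,|\varphi'|,|\varphi+x\varphi'|)$. For each compact $K\subset\Pi$ there is $\alpha\in(0,1)$ with $\sup_{p\in K}\mathbb E_p\gamma^{-\alpha}<\infty$.

Define the one-pass equation and the exponent by
$$\dot p=V(p),\qquad V(p)=\big(-\mathbb E_p[S\varphi],\ \mathbb E_p[\varphi^2-2q\varphi']\big),\tag{2.3}$$
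$$\Lambda(p)=\mathbb E_p[\varphi'^2-2\varphi'].\tag{2.4}$$
By (A2) and Gaussian integration by parts, $V$ is $C^1$ on $\Pi$. It grows at most linearly and its second component is nonnegative at $q=0$, so solutions exist and stay in $\Pi$ for all positive times.

A *stable equilibrium* is a zero $p^*=(\mu^*,q^*)$ of $V$ with $q^*>0$ at which both eigenvalues of $DV$ have negative real part. A compact set $K\subset\Pi$ is *expanding* if, for some $s_0>0$,
$$\int_0^{s_0}\Lambda(p(s))\,ds>0\quad\text{for every solution with }p(0)\in K.\tag{2.5}$$

**Remark 1** A compact subset of the basin of a stable equilibrium with $\Lambda(p^*)>0$ is expanding. So is any compact set on which $\Lambda>0$. Assumption (A3) is needed only for non-convergence.

Assumptions (A1) and (A2) hold throughout. Positive constants $c,C$ are independent of $n$ and $J$, and $n$ is large. "With high probability" means with probability tending to one as $n\to\infty$. Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$.

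We condition every example on $\|\xi^j\|\le2$. This preserves independence and rotational symmetry, and changes probabilities by at most $Je^{-cn}$.

A *fresh orbit* $\omega_0,\dots,\omega_N$ has a deterministic starting point and is driven by distinct examples, which we number $1,\dots,N$. Along an orbit we put
$$d_j=\varphi'(\omega_{j-1}\cdot\xi^j,O^j),\qquad A_j=I-d_j\xi^j(\xi^j)^T,\qquad P_{k,i}=A_k\cdots A_{i+1}.$$

We use two standard martingale inequalities. If $X_j$ is adapted and $\mathbb E[e^{c|X_j|}|\mathcal F_{j-1}]\le C$, then
$$\mathbb P\Big(\max_{k\le N}\Big|\sum_{j\le k}(X_j-\mathbb E[X_j|\mathcal F_{j-1}])\Big|\ge u\Big)\le2e^{-c\min(u,u^2/N)}.\tag{2.6}$$
If $w_j$ depends only on earlier examples and $\sum\|w_j\|^2\le M^2$, then
$$\mathbb P\Big(\sum w_j\cdot\xi^j\ge u\Big)\le e^{-nu^2/(2M^2)}.\tag{2.7}$$
When a hypothesis holds only up to an exit time, we stop the sum there.

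The unit sphere of $R^m$ has an $\varepsilon$-net of at most $(1+2/\varepsilon)^m$ points. A matrix of $N\le Cn$ inputs has norm at most $3\max(1,\sqrt{N/n})$, except with probability $Ce^{-cn}$. See [15] for both facts.

**Lemma 2.1** *There is $\delta_0>0$ such that the following event $\mathcal G$ has probability at least $1-CJe^{-cn}$. For any at most $\delta_0n$ cyclically consecutive examples, the input matrix $\Xi$ and the strictly lower triangular part $\Gamma$ of $\Xi^T\Xi$ satisfy $\|\Xi\|\le3$ and $\|\Gamma\|\le1/(3L)$.*

*On $\mathcal G$, for arbitrary numbers $|d_j|\le L$ and $f_j$, any $N$ consecutive steps of*
$$v_j=v_{j-1}-(d_jr_j+f_j)\xi^j,\qquad r_j=\xi^j\cdot v_{j-1}\tag{2.8}$$
*satisfy*
$$\max_j\|v_j\|+\|r\|\le e^{C_1(1+N/n)}(\|v_0\|+\|f\|).\tag{2.9}$$

**Proof** For unit vectors $a,b$ we have $a^T\Gamma b=\sum_ia_i\xi^i\cdot\sum_{j<i}b_j\xi^j$. Apply (2.7) with $M=3$ to the at most $81^{\delta_0n}$ pairs from a $1/4$-net. For small $\delta_0$ this proves the first assertion.

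In one block, with $D=\operatorname{diag}(d_j)$, we have $(I+\Gamma D)r=\Xi^Tv_0-\Gamma f$ and $\|\Gamma D\|\le1/3$. This bounds $r$, and then every $v_j$, by $C(\|v_0\|+\|f\|)$. Joining blocks gives (2.9). □

By the mean value theorem, the difference of any two orbits satisfies (2.8) with $f=0$.

Next consider one step from a deterministic $\omega$, with $p(\omega)$ in a compact set. It sends a tangent vector $v$ to $v-\varphi'(\xi\cdot v)\xi$. Put
$$y=(a,b)=(v\cdot\omega^*,\ 2v\cdot\omega^\perp)/\sqrt n.$$
For $q>0$ put also $\beta=b/(2\sqrt q)$, $w^2=\|v\|^2-a^2-\beta^2$ and $Y_0=aS+\beta Z$. We say that a quantity $X$ has *drift* $\mathcal DX$ if $n\,\mathbb E\triangle X=\mathcal DX+o(1)$, uniformly for $\|v\|=1$.

**Lemma 2.2** *We have $\mathcal Dp=V(p)$. For $q$ bounded away from zero,*
$$\mathcal Dy=DV(p)y,\qquad \mathcal D\|v\|^2=\Lambda w^2+\mathbb E_p[(\varphi'^2-2\varphi')Y_0^2],\tag{2.10}$$
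$$\mathcal Dw^2=\Lambda w^2+\mathbb E_p\big[(\varphi'Y_0-\beta\varphi/\sqrt q)^2\big].\tag{2.11}$$
*Let $W(p)$ be smooth. Let $Q$ be the sum of $\|v\|^2$ and a quadratic form in $y$ with coefficients smooth in $p$, and suppose $c\|v\|^2\le Q\le C\|v\|^2$. Then $n\triangle W$ and $n\triangle\ln Q$ satisfy the hypothesis of (2.6), and their drifts obey the chain rule.*

**Proof** Take $\|v\|=1$. Write $S=\omega^*\cdot\xi$, $\sqrt qZ=\omega^\perp\cdot\xi$ and $Y=\sqrt n\,v\cdot\xi$. Direct calculation gives
$$n\triangle\mu=-\varphi S,\qquad n\triangle q=-2\sqrt qZ\varphi+\varphi^2\|\xi^\perp\|^2,$$
$$n\triangle\|v\|^2=(\varphi'^2\|\xi\|^2-2\varphi')Y^2,\qquad n\triangle a=-\varphi'YS,$$
$$n\triangle b=-2\sqrt qZ\varphi'Y-2\varphi(Y-aS)+2\varphi\varphi'Y\|\xi^\perp\|^2.$$
In expectations, with error $o(1)$, we may drop the conditioning and replace $\|\xi\|^2$ and $\|\xi^\perp\|^2$ by 1. Then $Y=Y_0+wZ'$ with an independent standard normal $Z'$, and $\mathbb E_p[Z\varphi]=\sqrt q\,\mathbb E_p\varphi'$. This gives $\mathcal Dp$ and (2.10).

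All five increments are $O(R/n)$, where $R=1+S^2+Z^2+Y^2$ has a bounded exponential moment. Taylor's formula therefore gives the chain rule. Applying it to $w^2=\|v\|^2-a^2-b^2/(4q)$ gives (2.11).

The same argument handles $\ln Q$ on the event $R\le cn$. On the exponentially unlikely complement,
$$n|\triangle\ln Q|\le CR+2n|\ln\sin\vartheta|,$$
where $\vartheta$ is the angle between $\xi$ and $v$. Indeed, the new vector has length between $\sin\vartheta$ and $1+4L$. Since $\vartheta$ has density proportional to $\sin^{n-2}\vartheta$, we have $\mathbb E(\sin\vartheta)^{-n/2}\le C$. This gives the required exponential moment. □

**Lemma 2.3** *Let $p^*$ be a stable equilibrium with $\Lambda(p^*)<0$, let $K$ be a compact subset of its basin, and let $\varepsilon>0$. There is $t_2$ with the following property. Two fresh orbits that start over $K$ and use the same $N\le J$ examples satisfy*
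$$\|p(\omega_i)-p^*\|\le\varepsilon,\qquad\|\omega_i-\tilde\omega_i\|\le\varepsilon\sqrt n\qquad(t_2n\le i\le N),$$
*except with probability $CJe^{-cn}$.*

**Proof** By Lemma 2.2, (2.6) and Gronwall's inequality, $p(\omega_i)$ follows the solution of (2.3) at time $i/n$ to any fixed accuracy on any fixed time interval, except with probability $Ce^{-cn}$. Solutions from $K$ tend uniformly to $p^*$. Restarting the comparison at the ends of long fixed intervals, we find that after a fixed time both orbits have parameters within any prescribed $\varepsilon_1$ of $p^*$.

Let $D=\|\omega-\tilde\omega\|^2/n$. Then
$$n\triangle D=-2(\varphi-\tilde\varphi)(x-\tilde x)+(\varphi-\tilde\varphi)^2\|\xi\|^2.$$
Suppose first that both parameters equal $p^*$. Then $D=2q^*(1-\varrho)$, where $\varrho$ is the correlation of $Z$ and $\tilde Z$. Integration by parts gives $\mathbb E[(\varphi-\tilde\varphi)(x-\tilde x)]=D\,\mathbb E\varphi'$. Given $(S,O)$, let $c_k$ be the coefficients of $\varphi$ in the normalized Hermite polynomials of $Z$. Then
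$$\mathbb E(\varphi-\tilde\varphi)^2=2\,\mathbb E\sum c_k^2(1-\varrho^k)\le2(1-\varrho)\,\mathbb E\sum kc_k^2=D\,\mathbb E\varphi'^2.$$

By continuity, the drift of $D$ near $p^*$ is at most $\Lambda(p^*)D+\varepsilon_2$, where $\varepsilon_2\to0$ with $\varepsilon_1$. Summation by parts shows that, after any $sn$ such steps,
$$D\le Ce^{\Lambda(p^*)s}+\varepsilon_2/|\Lambda(p^*)|+2M+o(1),$$
where $M$ is the largest modulus of the martingale part. Choose $s$ large and $\varepsilon_1$ small, and bound $M$ by (2.6). □

**Lemma 2.4** *Let $k$ be even with $40k\le n$, and let $H\subset R^n$ be a subspace of dimension at most $4k$. For a real matrix $B$ put*
$$\Sigma(B)=\inf_{\lambda\in R}\sigma_{16k+1}(B-\lambda I).\tag{2.12}$$
*There are orthonormal $e_1,\dots,e_{2k}\in H^\perp$ such that the matrix $U$ with columns $U_l=e_{2l-1}+\mathrm ie_{2l}$ satisfies $|\det(U^TBU)|\ge(\Sigma(B)/8)^k$.*

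**Proof** Write $\Sigma=\Sigma(B)$. Compression to a subspace of codimension at most $8k$ is a change of rank at most $16k$. So every such compression of $B-\lambda I$ has norm at least $\Sigma$.

Let $\mathcal V$ have codimension at most $8k-4$. We find two columns in its complexification whose $2\times2$ determinant has modulus at least $\Sigma^2/64$. By the *spread* of a subspace we mean the difference of the extreme eigenvalues of the symmetric part of $B$ compressed to it.

Suppose that every subspace of codimension at most 4 in $\mathcal V$ has spread at least $\Sigma/8$. Take extreme eigenvectors $e_1,e_2$ for $\mathcal V$, so that $U_1^TBU_1$ is the spread. Choose $e_3,e_4$ in the same way in $\mathcal V\cap\{e_1,e_2,B^Te_1,B^Te_2\}^\perp$. The $2\times2$ matrix is triangular, and the bound follows.

Otherwise, on one such subspace the compression is $\lambda I+B_s+B_a$, with $B_s$ symmetric, $B_a$ antisymmetric and $\|B_s\|\le\Sigma/16$. Hence $\|B_a\|\ge15\Sigma/16$. Let $e_1,e_3$ span an invariant plane on which $B_a$ attains its norm. Take orthonormal $e_2,e_4$ in the subspace, orthogonal to this plane, with $e_2^TB_ae_4=0$. Since $U_l^TU_m=0$ for all $l,m$, the term $\lambda I$ contributes nothing. The determinant has modulus at least $\|B_a\|^2-2(\Sigma/8)^2\ge\Sigma^2/64$.

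Begin with $\mathcal V=H^\perp$. After each choice, pass to the part of $\mathcal V$ orthogonal to the four new vectors and their images under $B^T$. After $k/2$ choices, $U^TBU$ is block triangular and has the stated bound. □

**Lemma 2.5** *Let $u_1,\dots,u_k$ be independent and uniform on the unit spheres of subspaces of $R^n$ of dimension at least 3. If a polynomial $f$ has degree at most 2 in each $u_i$, then*
$$\mathbb E|f|^{-1/8}\le(C\sqrt n)^k(\max|f|)^{-1/8},$$
*where the maximum is over the product of the spheres.*

**Proof** Let $k=1$, and fix a point $u^0$ of the sphere. Write $u=u^0\cos\vartheta+e\sin\vartheta$ with $e\perp u^0$. Given $e$, the density of $\vartheta$ is at most $C\sqrt n$, and $|f(u)|=|P(e^{\mathrm i\vartheta})|$ for a polynomial $P$ of degree at most 4. If $z_l$ are its roots, then
$$|f(u)|\ge|f(u^0)|\prod_l\frac{|e^{\mathrm i\vartheta}-z_l|}{1+|z_l|}.$$
The power $-1/2$ of each factor has a uniformly bounded integral. Hölder's inequality gives $\mathbb E|f|^{-1/8}\le C\sqrt n\,|f(u^0)|^{-1/8}$. For general $k$, apply this to one variable at a time. □

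The next estimate holds on a whole ball. It can therefore be applied to weights that depend on the examples.

**Theorem 2.1** *Let $p^*$ be a stable equilibrium with $\Lambda(p^*)<0$. There are a neighbourhood $\Omega$ of $p^*$, an integer $t_1$ and $\varepsilon_0>0$ with the following property. For a fresh orbit with $t_1n\le N\le2t_1n$, outside an event of probability $Ce^{-cn}$: if $\mathcal G$ holds and the orbit lies over $\Omega$, then $\Phi_N\circ\cdots\circ\Phi_1$ has Lipschitz constant at most $1/4$ on the ball $\|\omega-\omega_0\|\le\varepsilon_0\sqrt n$.*

**Proof** Choose a positive definite $M$ with $M\,DV(p^*)+DV(p^*)^TM=-I$, and put $Q=\|v\|^2+C_2y^TMy$. By (2.10), at $p^*$,
$$\mathcal DQ\le\Lambda(p^*)\|v\|^2+(C-C_2)\|y\|^2.$$
For large $C_2$ and small $\Omega$, we thus have $n\,\mathbb E\triangle\ln Q\le-c$ over $\Omega$.

Apply (2.6) between times $i$ and $k$ with $u=C_3n+c(k-i)/2$, for each vector of a $1/2$-net of the unit sphere. If $C_3$ is large, a union bound gives
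$$\|P_{k,i}\|\le Ce^{-c(k-i)/n}\qquad(0\le i\le k\le N).\tag{2.13}$$
The constants in (2.13) do not depend on $t_1$.

Let $G_1$ have columns $P_{N,j}\xi^j$, and let $G_2$ have rows $(\xi^j)^TP_{j-1,0}$. Let $G_3$ be strictly lower triangular with entries $(\xi^i)^TP_{i-1,j}\xi^j$. By (2.9), their norms are at most a constant $C(t_1)$.

The orbit of another point in the ball has curvatures $d_j+\Delta_j$. By (A2) and (2.9),
$$|\Delta_j|\le2L,\qquad\sum\Delta_j^2\le C(t_1)\varepsilon_0^2n.$$
Put $\Delta=\operatorname{diag}(\Delta_j)$. A tangent vector along that orbit satisfies $r=G_2v_0-G_3\Delta r$ and $v_N=P_{N,0}v_0-G_1\Delta r$. Therefore
$$v_N=(P_{N,0}-G_1\Delta G_2)v_0+G_1\Delta G_3\Delta r,\qquad\|r\|\le C(t_1)\|v_0\|.\tag{2.14}$$

Divide the indices into at most $2t_1$ blocks $(i,k]$ of length at most $n$. By (2.9), a block contributes at most $C\|P_{N,k}\|\|P_{i,0}\|$ to $\|G_1\Delta G_2\|$. So (2.13) bounds the first matrix in (2.14) by $Ct_1e^{-ct_1}$. Fix $t_1$ to make this at most $1/8$.

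The set $\mathcal I=\{j:|\Delta_j|>\sqrt{\varepsilon_0}\}$ has at most $C(t_1)\varepsilon_0n$ elements, and
$$\|\Delta G_3\Delta\|\le4L^2\|(G_3)_{\mathcal I\mathcal I}\|+C(t_1)\sqrt{\varepsilon_0}.$$
For fixed unit vectors $a,b$ we have $a^TG_3b=\sum a_i\xi^i\cdot w_i$, where $w_i=\sum_{j<i}b_jP_{i-1,j}\xi^j$. This vector depends only on earlier examples, and is bounded by $C(t_1)$ on $\mathcal G$. By (2.7),
$$\mathbb P(\mathcal G,\ a^TG_3b>u)\le e^{-c(t_1)u^2n}.$$

All possible sets $\mathcal I$, together with pairs from $1/4$-nets supported on them, number at most $e^{\varepsilon'n}$, where $\varepsilon'\to0$ with $\varepsilon_0$. Choose first $u$ and then $\varepsilon_0$ small. Then $\|(G_3)_{\mathcal I\mathcal I}\|\le2u$ for all these sets at once, and the last term of (2.14) has norm at most $\|v_0\|/8$. Since the ball is convex, the theorem follows. □

**Theorem 2.2** *Suppose that (A3) holds and $K$ is expanding. There are a bounded, relatively open neighbourhood $K'$ of $K$ in $\Pi$ and constants $c_1>0$, $0<\delta<1/2$ with the following property. For $N\ge Cn$, the probability that a fresh orbit lies over $K'$ and satisfies*
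$$\|P_{N,0}\|\le e^{2C_1N/n},\qquad\sigma_{\lfloor\delta n\rfloor}(P_{N,0})\le e^{2c_1N/n}\tag{2.15}$$
*is at most $e^{-cN}$.*

**Proof** The function $\int_0^{s_0}(1-s/s_0)\Lambda(p(s))ds$ of $p(0)$ has derivative $-\Lambda+s_0^{-1}\int_0^{s_0}\Lambda(p(s))ds$ along the flow. Replace $\Lambda$ in it by a nearby smooth function, and then approximate in $C^1$. By (2.5) we obtain a smooth $W$ with
$$\Lambda+\nabla W\cdot V\ge c$$
on the closure of a neighbourhood $K'$ of $K$.

For $q>0$, the last term of (2.11) is a positive definite form in $(a,\beta)$. To see this, suppose that it vanishes at some $(a,\beta)\ne0$. Then, almost surely, the bounded function $g(z)=\varphi(\mu S+\sqrt qz,O)$ solves $(aS+\beta z)g'=\beta g$. All bounded solutions are constant. So $\varphi'=0$ almost surely, contrary to (A3).

Also by (A3), the second component $V_2$ is positive at $q=0$. Choose $q_0>0$ with $V_2\ge c$ on $K'\cap\{q\le2q_0\}$. Let $\tilde q\ge q$ be a smooth positive function of $q$ that equals $q$ for $q\ge q_0/2$, and put
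$$Q=\|v\|^2-(1-\varepsilon)\big(a^2+b^2/(4\tilde q)\big).$$
Then $\varepsilon\|v\|^2\le Q\le\|v\|^2$. For $q\ge q_0$ we have $Q=w^2+\varepsilon(a^2+\beta^2)$. So for small $\varepsilon$, (2.10) and (2.11) give
$$\mathcal DQ\ge\Lambda w^2+(c-C\varepsilon)(a^2+\beta^2)\ge\Lambda Q.$$

For $q\le q_0$, the quantity $n\,\mathbb E\triangle\ln Q$ is bounded. Take a smooth nondecreasing $W_0(q)$, constant for $q\ge2q_0$, with a large derivative on $[0,q_0]$. Then $n\,\mathbb E\triangle(\ln Q+W+W_0)\ge c$ over all of $K'$. By (2.6), for small $c_1$ and each fixed unit vector $v$,
$$\mathbb P\big(\text{the orbit lies over }K',\ \|P_{N,0}v\|\le2e^{2c_1N/n}\big)\le2e^{-cN}.\tag{2.16}$$

Now choose $v$ uniformly and independently, and put $l=\lfloor\delta n\rfloor$. Its projection on the first $l$ right singular vectors has a radially nonincreasing density in the unit ball. So this projection has length at most $e^{-2C_1N/n}$ with probability at least $e^{-2C_1Nl/n}$. Together with (2.15), that implies the inequality inside (2.16). The required probability is therefore at most $2e^{(2C_1\delta-c)N}$. Take $\delta$ small. □

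Large singular values do not by themselves force a large eigenvalue. The next theorem bridges this gap. Let $\chi_k(T)$ be the $k$-th elementary symmetric function of the eigenvalues of $T$.

Divide the first $3k$ steps of a fresh orbit into triples. Project the three inputs of triple $i$ on $\{\omega^*,\omega_{3i-3}\}^\perp$, and let $s_i$ be the least singular value of the resulting $n\times3$ matrix. Put
$$\hat\kappa_i=\tfrac12s_i^2\min(|d_{3i-2}|,|d_{3i-1}|,|d_{3i}|).$$

**Theorem 2.3** *Consider a fresh orbit of $J>3k$ steps, with $k$ even and $40k\le n$. Put $T=P_{J,0}$ and $B=P_{J,3k}$. There is a $\sigma$-field $\mathcal H$ for which $\omega_{3k}$ and all later examples are measurable, and there are $\mathcal H$-measurable numbers $\kappa_i$, such that $|\kappa_i|\ge\hat\kappa_i$ on $\mathcal G$ and*
$$\mathbb E\big[|\chi_k(T)|^{-1/8}\,\big|\,\mathcal H\big]\le(C\sqrt n)^k\Big(\Sigma(B)^k\prod_{i=1}^k|\kappa_i|\Big)^{-1/8}.\tag{2.17}$$

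**Proof** Consider one triple, with starting point $\omega$ and input matrix $\Xi$. Let $\theta,d\in R^3$ be the values of $\varphi,\varphi'$ at its steps. Two entries of $d$ have the same sign, counting zero as positive. By a fixed measurable rule depending only on $(\theta,d)$, choose a unit vector $z\in R^3$ supported on two such entries, with $z\cdot\theta=0$.

Almost surely there is a unique unit vector $u$ in the span of the projected inputs with $\Xi^Tu=\lambda z$ for some $\lambda>0$. We have $\lambda\ge s_i$. Write
$$\Xi=\Xi_0+\lambda uz^T.$$
Let $H_i$ be spanned by $\omega^*$, $\omega$ and the columns of $\Xi_0$. Then $u\perp H_i$ and $\dim H_i\le4$. Call $\theta,d,\lambda,\Xi_0$ and the three desired outputs the *record* of the triple. The record and $\omega$ determine the Gram matrix of the triple and its end point
$$\omega-\Xi\theta=\omega-\Xi_0\theta.$$

Apply to the three inputs an orthogonal map that fixes $\omega^*$ and $\omega$. This preserves the law of the triple, leaves the scalar data unchanged, and rotates $\Xi_0$ and $u$. Hence, given the past and the record, $u$ is uniform on the unit sphere of $H_i^\perp$. Later records depend on the past only through the end point.

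Let $\mathcal H$ be generated by all the records and the examples after time $3k$. Given $\mathcal H$, the vectors $u_1,\dots,u_k$ are thus independent and uniform.

The Jacobian of the triple is $M_i=I-\Xi G\Xi^T$, where $G=D(I+\Gamma D)^{-1}$ and $D=\operatorname{diag}(d)$ are determined by the record. Put $\kappa_i=-\lambda^2z^TGz$. On $\mathcal G$, the Neumann series gives
$$G=|D|^{1/2}(\operatorname{sgn}D+G')|D|^{1/2},\qquad\|G'\|\le1/2.$$
By the choice of $z$, it follows that $|\kappa_i|\ge\hat\kappa_i$.

For (2.17) we may assume that all $\kappa_i\ne0$. Completing the square gives
$$M_i=N_i+\kappa_i(u_i+y_i)(u_i+y_i')^T.\tag{2.18}$$
Here $N_i,y_i,y_i'$ are $\mathcal H$-measurable, and $y_i,y_i'$ and the rows and columns of $N_i-I$ lie in $H_i$.

A determinant is affine in a rank-one term. So $f=\chi_k(BM_k\cdots M_1)$, defined through (2.18), has degree at most 2 in each $u_i$. Its part of degree exactly 2 in every $u_i$ is $\prod\kappa_i$ times the coefficient of $\tau_1\cdots\tau_k$ in
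$$\chi_k\big(B(N_k+\tau_ku_ku_k^T)\cdots(N_1+\tau_1u_1u_1^T)\big).$$

Take $U$ from Lemma 2.4 with $H=H_1+\cdots+H_k$, and evaluate at $u_i=U_i$. Since $U_i\perp H$ and $U_i^TU_l=0$, the product after $B$ equals $N_k\cdots N_1+\sum\tau_iU_iU_i^T$. As $\chi_k$ is homogeneous of degree $k$, the coefficient in question is $\det(U^TBU)$.

Finally put $u_l=e_{2l-1}\cos\vartheta_l+e_{2l}\sin\vartheta_l$. These are admissible real unit vectors. The Fourier coefficient of $e^{-2\mathrm i\sum\vartheta_l}$ in $f$ is $4^{-k}\det(U^TBU)\prod\kappa_i$. Hence
$$\max|f|\ge32^{-k}\Sigma(B)^k\prod|\kappa_i|,$$
and Lemma 2.5 gives (2.17). □

## 3. Convergence Theorems

In both theorems the training set is drawn once, and the number of passes then tends to infinity. We write $t=J/n$.

**Theorem 3.1** (convergence theorem) *Suppose that (A1) and (A2) hold. Let $p^*$ be a stable equilibrium with $\Lambda(p^*)<0$, let $K$ be a compact subset of its basin, and let $\varepsilon>0$. There are $t_0,c,C>0$ with the following property. If $J\ge t_0n$ and $\omega^0$ is deterministic with $p(\omega^0)\in K$, then with high probability OGM converges to a cycle, and*
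$$\|\omega^{mJ}-\bar\omega^0\|\le C\sqrt n\,e^{-ct(m-1)},\qquad m\ge1.\tag{3.1}$$
*The multiplier is at most $e^{-ct}$, and $\|p(\bar\omega^j)-p^*\|\le\varepsilon$ for all $j$. Any two given such initial vectors lead with high probability to the same cycle.*

**Proof** Enlarge $K$ to contain a neighbourhood of $p^*$. Take $\Omega,t_1,\varepsilon_0$ from Theorem 2.1, and apply Lemma 2.3 with a small accuracy $\varepsilon_1\le\varepsilon_0/2$. Put $N=\lceil\max(t_1,t_2)\rceil n$ and suppose that $J\ge2N$.

The first pass $\omega^0,\dots,\omega^J$ is a fresh orbit. Start a second orbit $\tilde\omega^i$ at time $J-N$ from a fixed vector with parameters $p^*$, and run it until time $J+N$. It uses the last $N$ examples and then the first $N$, so it is fresh too.

By Lemma 2.3, the parameters of $\omega^i$ for $N\le i\le J$, and of $\tilde\omega^i$ for $J\le i\le J+N$, are within $\varepsilon_1$ of $p^*$. Apply the lemma twice more, conditioning first on the first $J-N$ examples and then on the last $N$. With high probability,
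$$\|\omega^J-\tilde\omega^J\|\le\varepsilon_1\sqrt n,\qquad\|\tilde\omega^{J+N}-\omega^N\|\le\varepsilon_1\sqrt n.\tag{3.2}$$

Divide the two time intervals into blocks of length between $t_1n$ and $2t_1n$. Apply Theorem 2.1 to each block, conditionally on the earlier part of its own orbit. Since $\ln J=o(n)$, all the conclusions hold together with high probability.

Let $\mathcal B$ be the closed ball of radius $2\varepsilon_1\sqrt n$ about $\tilde\omega^J$. The first $N$ steps of a pass send it within $\varepsilon_1\sqrt n/2$ of $\tilde\omega^{J+N}$, and so within $2\varepsilon_1\sqrt n$ of $\omega^N$. The remaining steps send it within $\varepsilon_1\sqrt n/2$ of $\omega^J$, and so into $\mathcal B$.

Thus $\Phi$ maps $\mathcal B$ into itself with Lipschitz constant at most $4^{-t/(2t_1)}$. As $\omega^J\in\mathcal B$, the contraction principle gives (3.1) and the bound on the multiplier.

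By (2.9), the cycle stays within $C(t_1)\varepsilon_1\sqrt n$ of the two reference pieces. This gives the assertion on its parameters if $\varepsilon_1$ is small. Finally, $\mathcal B$ does not depend on $\omega^0$, which proves the last assertion. □

**Theorem 3.2** (non-convergence theorem) *Suppose that (A1)–(A3) hold and $K$ is expanding. There are $c,C>0$ such that, if $J\ge Cn\ln n$, the following hold with high probability.*

*(i) Every cycle over $K$ has multiplier at least $e^{ct}$.*

*(ii) The initial vectors in $R^n$ from which OGM converges to a cycle over $K$ form a Lebesgue null set.*

**Proof** Take $K',c_1,\delta$ from Theorem 2.2. Take $\alpha$ from (A3) for a compact neighbourhood of the closure of $K'$. Call a step *good* if $\gamma>1/n$ at that step.

*Step 1. With high probability, every cycle over $K$ has a good step.*

Choose an $n^{-2}$-net of $\{\omega:p(\omega)\in K\}$ with at most $n^{3n}$ points. Suppose that an orbit over $K$ has no good step among its first $N=\lceil4/\alpha\rceil n$ steps. On $\mathcal G$, the orbit of a nearest net point stays within $Cn^{-2}$ of it during these steps.

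In the range $|x|\le C\sqrt n$, the function $\gamma$ has Lipschitz constant $C\sqrt n$. So the orbit of the net point lies over $K'$ and has $\gamma\le2/n$ at all $N$ steps. By (A3), the probability that some net point does this is at most $n^{3n}(Cn^{-\alpha})^N\to0$.

The law of the examples, the event $\mathcal G$ and the multipliers are invariant under cyclic renumbering. At the cost of a factor $J$, we may therefore assume that the last step is good.

*Step 2. Reduction to fresh orbits.*

Let $0<c_2\le c_1/12$ be fixed later. Let $\mathcal S$ be the random open set of those $\omega$ whose pass lies over $K'$, has a good last step, and has a Jacobian $T$ of spectral radius less than $e^{c_2t}$. On $\mathcal S$,
$$|\det(I-T)|\le(2e^{c_2t})^n,\qquad|\chi_k(T)|\le2^ne^{c_2tk}.\tag{3.3}$$

Let $b_h$ be the volume of a ball of radius $h$. If $\Phi$ has a fixed point in $\mathcal S$, rescaling about it and using Fatou's lemma gives
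$$\liminf_{h\to0}b_h^{-1}\operatorname{vol}\{\omega\in\mathcal S:\|\Phi(\omega)-\omega\|<h\}\ge|\det(I-T)|^{-1}.$$
This also holds when the determinant is zero. Let $P_0$ be the probability that $\mathcal G$ holds and such a fixed point exists. Fatou's lemma and Fubini's theorem give
$$P_0\le(2e^{c_2t})^n\liminf_{h\to0}\frac1{b_h}\int\mathbb P\big(\mathcal G,\ \omega\in\mathcal S,\ \|\Phi(\omega)-\omega\|<h\big)\,d\omega.\tag{3.4}$$
The integrand vanishes outside a ball of radius $C\sqrt n$, whose volume is at most $C^n$. For each fixed $\omega$ it concerns a fresh orbit.

*Step 3. The probability of closing the orbit.*

Let $\mathcal C$ be the event that $p(\omega_{J-1})\in K'$, the last step is good, and $\|\omega_J-\omega\|<h$. We claim that
$$\mathbb P(\mathcal C\mid\text{the first }J-1\text{ examples})\le n^{2n}b_h.\tag{3.5}$$

By (A3) and $(\omega^*\cdot\xi)^2\le4n$, the law of the last example is at most $C^nn^{n/2}\,d\xi\,\pi_0(dO)$. Fix $O$, and put $x=\omega_{J-1}\cdot\xi$. The map $\xi\mapsto\varphi(x,O)\xi$ has Jacobian determinant $\varphi^{n-1}(\varphi+x\varphi')$. At good points its modulus is at least $n^{-n}$.

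The value of this map determines $x\varphi(x,O)$, and together with $x$ it determines $\xi$. We have $|x|\le C\sqrt n$ and $|(x\varphi)''|\le C\sqrt n$. By Rolle's theorem, two good values of $x$ with the same $x\varphi$ are at least $cn^{-3/2}$ apart. So the map is at most $Cn^2$-to-one on good points, and the area formula gives (3.5).

*Step 4. Instability.*

Put $k=2\lfloor\delta_1n\rfloor$, with $\delta_1>0$ so small that
$$40k\le n,\qquad16k+2\le\lfloor\delta n\rfloor,\qquad76C_1k/n\le c_1/2.$$
Let $B'=P_{J-1,3k}$ and $B=A_JB'$. Within the event that $\omega_0,\dots,\omega_{J-1}$ lies over $K'$, define
$$\mathcal E_1=\big\{\|B'\|\le e^{2C_1(J-1-3k)/n},\ \sigma_{\lfloor\delta n\rfloor}(B')\le e^{c_1t}\big\},\qquad\mathcal E_2=\Big\{\prod\hat\kappa_i\le e^{-c_1tk/6}\Big\}.$$
Both events depend only on the first $J-1$ examples. Theorem 2.2 gives $\mathbb P(\mathcal E_1)\le e^{-cJ}$.

The formula for the mean of an inverse Wishart matrix gives $\mathbb Es_i^{-2}\le C$, conditionally on the earlier triples. With (A3) and the Cauchy–Schwarz inequality, the conditional mean of $\hat\kappa_i^{-\alpha/2}$ is at most $C$ whenever the triple starts over $K'$. Hence
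$$\mathbb P(\mathcal E_2)\le C^ke^{-\alpha c_1tk/12}\le e^{-cJ}.$$

Suppose now that $\mathcal G$ holds, $\omega\in\mathcal S$, and neither $\mathcal E_1$ nor $\mathcal E_2$ occurs. We show that $\Sigma(B)\ge e^{c_1t/3}$. Since $B-B'$ has rank at most one, $\sigma_{16k+1}(B)\ge e^{c_1t}$. This settles the values $|\lambda|\le e^{c_1t}/2$ in (2.12).

A larger $|\lambda|$ exceeds twice the spectral radius of $T$, so $|\det(I-T/\lambda)|\ge2^{-n}$. Also $\|I-T/\lambda\|\le e^{2C_1t}$ by (2.9). Writing the determinant as a product of singular values, we get
$$\sigma_{19k+1}(I-T/\lambda)\ge\tfrac14e^{-76C_1tk/n}\ge\tfrac14e^{-c_1t/2}.$$
Since $T-B$ has rank at most $3k$,
$$\sigma_{16k+1}(B-\lambda I)\ge\sigma_{19k+1}(T-\lambda I)\ge\tfrac18e^{c_1t/2}\ge e^{c_1t/3}.$$

Consequently the event
$$\mathcal T=\Big\{\Sigma(B)^k\prod|\kappa_i|\ge e^{c_1tk/6}\Big\}$$
occurs. Both $\mathcal T$ and $\mathcal C$ belong to the $\sigma$-field $\mathcal H$ of Theorem 2.3. On $\mathcal T$, (2.17) and Markov's inequality give
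$$\mathbb P\big(|\chi_k(T)|\le2^ne^{c_2tk}\,\big|\,\mathcal H\big)\le n^ne^{-c_1tk/96}.$$

Combine these three bounds with (3.3) and (3.5). The integrand in (3.4) is at most
$$n^{2n}b_h\big(\mathbb P(\mathcal E_1)+\mathbb P(\mathcal E_2)+n^ne^{-c_1tk/96}\big)\le Cn^{3n}e^{-c_3J}b_h,$$
where $c_3>0$ does not depend on $c_2$. Choose $c_2\le c_3/2$. Then
$$JP_0\le Jn^{4n}e^{-c_3J/2}\to0$$
if $J\ge Cn\ln n$ with $C$ large. This proves (i).

*Step 5. Non-convergence.*

At a fixed point with multiplier greater than 1, split $R^n=E^-\oplus E^+$ according to the eigenvalues of modulus at most 1 and greater than 1. Choose adapted norms and a small closed ball about the fixed point. For two orbits in this ball, the inequality $\|v^+\|\ge\|v^-\|$ for their difference $v$ is preserved by $\Phi$, and it forces $\|v^+\|$ to grow geometrically. So the closed set of points that never leave the ball meets each translate of $E^+$ at most once, and is null.

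Countably many such balls cover, by their interiors, all the fixed points in question. The set in (ii) is therefore contained in countably many preimages of null sets under iterates of $\Phi$.

Now $\det D\Phi_j=1-\varphi'(x,O^j)\|\xi^j\|^2$. Only countably many level sets of $\varphi'(\cdot,O^j)$ have positive measure, and $\|\xi^j\|$ has no atoms given $O^j$. Almost surely, this determinant is thus nonzero almost everywhere. Preimages of null sets under each $\Phi_j$ are then null, which proves (ii). □

**Remark 2** By Remark 1, under (A1)–(A3) and $J\ge Cn\ln n$ the two theorems cover every stable equilibrium with $\Lambda(p^*)\neq0$. We do not know whether the factor $\ln n$ can be removed from Theorem 3.2. That theorem also does not exclude attracting orbits whose period is several passes.

## 4. Applications of Convergence Theorems

Condition (A2) is condition (B2) of [1] with one more derivative. The independence condition (B1) of [1] fails here, since $J>n$, and no convexity condition such as (B3) is used. In their place we assume random inputs.

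Theorem 3.2 concerns cycles over a given compact set. For some errors one such set contains all cycles.

**Proposition 4.1** *Suppose that (A1) and (A2) hold, and put $o=\operatorname{sgn}O$. Suppose also that $O$ has an exponential moment, that $oS$ takes both signs with positive probability, and that*
$$x\,\partial_xF(x,O)\ge(-ox)_+-2|O|-1.\tag{4.1}$$
*Then there are $C,R$ such that, for $J\ge Cn$, with high probability every orbit eventually stays in the ball $\|\omega\|\le R\sqrt n$. In particular, all cycles lie in this ball.*

**Proof** The minimum $c_0$ of $\mathbb E(-o(aS+bZ))_+$ over $a^2+b^2=1$ is positive. Divide the pass into blocks of length $N\in[t_3n,2t_3n]$, with $t_3$ a large integer. By (2.6), a net of fixed mesh and the bound on the input matrix, with high probability every block satisfies
$$\sum|O^j|\le CN,\qquad\sum(-o_j\,\omega\cdot\xi^j)_+\ge\frac{c_0N\|\omega\|}{2\sqrt n}\quad\text{for all }\omega.$$

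Let an orbit enter a block at $\omega_0$, and put $x_j=\omega_{j-1}\cdot\xi^j$. Apply (2.9) with $v_0=0$, $d_j=0$ and $f_j=\varphi(x_j,O^j)$. It shows that the orbit moves by at most $C\sqrt n$ within the block, and that $\sum|x_j-\omega_0\cdot\xi^j|\le Cn$. By (4.1),
$$\|\omega_N\|^2-\|\omega_0\|^2=\sum(-2f_jx_j+f_j^2\|\xi^j\|^2)\le-c\sqrt n\|\omega_0\|+Cn.$$
The right side is at most $-n$ when $\|\omega_0\|/\sqrt n$ is large, and the assertion follows. □

**Regression.** Let $O=\mu_0S+\sqrt\nu\,Z''$, where $Z''$ is independent standard normal noise and $\nu>0$. Let $F(x,O)=f(x-O)$ and $\psi=f'$, with $f$ one of the following. The first two appear in the list of [1], and the last two are not convex.

(i) Log-cosh error function
$$f(r)=\ln\cosh r.\tag{4.2}$$

(ii) Cauchy error function
$$f(r)=\ln(1+r^2).\tag{4.3}$$

(iii) Welsch error function
$$f(r)=1-e^{-r^2/2}.\tag{4.4}$$

For $r\sim N(0,\tau)$ define
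$$h_1(\tau)=2\Big(1-\frac\nu\tau\Big)\frac{\mathbb E[r\psi(r)]}{\mathbb E[\psi(r)^2]},\qquad h_2(\tau)=\tau-\frac{\mathbb E[\psi(r)^2]}{\mathbb E[\psi'(r)^2]}.\tag{4.5}$$
The limit $h_1(\infty)$ is infinite for (4.2) and (4.3), and equals $4\sqrt2$ for (4.4).

**Proposition 4.2** *Assume (A1) and the regression model above. The equation $h_2(\tau)=\nu$ has a unique root $\tau_c>\nu$. Put $\eta_c=h_1(\tau_c)$, and fix $R>0$.*

*(i) If $0<\eta<\eta_c$ and $J\ge Cn$, then from any given $\omega^0$ with $\|\omega^0\|\le R\sqrt n$, OGM converges linearly to a cycle with high probability.*

*(ii) If $\eta_c<\eta<h_1(\infty)$ and $J\ge Cn\ln n$, then with high probability all cycles in the ball of radius $R\sqrt n$ are unstable, and together they attract only a null set.*

*(iii) For (4.2), under the conditions of (ii), with high probability every orbit is bounded, but $\omega^{mJ}$ converges only for a null set of initial vectors.*

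**Proof** Condition (A2) is clear. The first part of (A3) holds with $\pi_0=N(0,2\nu)$. The function $\psi+x\psi'$ is a factor at least $e^{-C(1+r^2)}$ times, respectively,
$$\tfrac12\sinh2r+x,\qquad r(1+r^2)+x(1-r^2),\qquad r+x(1-r^2).$$
Each of these has modulus at most $\varepsilon\le1/2$ only on a set of $r$ of length $O(\varepsilon^{1/3})$, uniformly in $x$. Indeed, the first has derivative at least 1, the second is a monic cubic, and the third, say $P$, satisfies $P'^2=1+4x^2-4xP$. The functions $\psi$ and $\psi'$ factor in the same way. Given $x$, the variable $r=x-O$ has bounded density, so (A3) follows from Hölder's inequality.

Put $\tau=(\mu-\mu_0)^2+q+\nu$, the variance of $r$. Since $\mathbb E\psi'=\mathbb E[r\psi]/\tau>0$, system (2.3) becomes
$$\dot\mu=-\eta(\mu-\mu_0)\,\mathbb E\psi',\qquad\dot\tau=\eta\,(\eta-h_1(\tau))\,\mathbb E\psi^2.$$
The quotient in $h_1$ is the mean of $r/\psi(r)$ under the density proportional to $\psi^2e^{-r^2/(2\tau)}$. As $r/\psi(r)$ increases with $|r|$, this mean is nondecreasing in $\tau$. Hence $h_1'>0$ for $\tau\ge\nu$.

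For $0<\eta<h_1(\infty)$ there is thus one equilibrium, given by $\mu=\mu_0$ and $h_1(\tau)=\eta$. It is stable and attracts all of $\Pi$. Substitution in (2.4) shows that $\Lambda(p^*)$ has the sign of $h_2(\tau)-\nu$.

Gaussian integration by parts applied to $\psi^2/r$ gives
$$h_2(\tau)=\frac{\tau\,\mathbb E(\psi'-\psi/r)^2}{\mathbb E\psi'^2}.$$
The numerator equals $\sqrt{\tau/2\pi}\int(\psi'-\psi/r)^2e^{-r^2/(2\tau)}dr$, which increases strictly to infinity. In all three cases $\psi'$ has a nonnegative Fourier transform. So does $\psi'^2$, and the denominator therefore decreases in $\tau$. Since $h_2(\nu)<\nu$, the root $\tau_c$ exists and is unique, and $\Lambda(p^*)$ has the sign of $\eta-\eta_c$.

Theorems 3.1 and 3.2 now give (i) and (ii). For (iii), use $x\tanh(x-O)\ge|x|-2|O|-1$ and Proposition 4.1. □

For (4.4) the integrals are elementary:
$$h_1=2\Big(1-\frac\nu\tau\Big)\Big(\frac{1+2\tau}{1+\tau}\Big)^{3/2},\qquad h_2=\frac{3\tau^3}{1+2\tau+3\tau^2}.$$
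For example, $\nu=1/2$ gives $\tau_c=1$ and $\eta_c=(3/2)^{3/2}$.

**Classification.** Let $O=\pm1$. The cross entropy with the activation function $\tanh$, also listed in [1], is
$$F(x,O)=\ln(1+e^{-2Ox}),\qquad\partial_xF=\tanh x-O.\tag{4.6}$$

**Proposition 4.3** *Assume (A1) and (4.6), with any law of the desired outputs under which $OS$ takes both signs with positive probability. If $\eta\ge3$ and $J\ge Cn\ln n$, then with high probability all orbits are bounded, all cycles are unstable, and $\omega^{mJ}$ converges only for a null set of initial vectors.*

**Proof** Conditions (A2) and (4.1) are immediate. For (A3), take $\pi_0$ uniform on $\{\pm1\}$ and note that $|\varphi|,|\varphi'|\ge ce^{-2|x|}$. For $O=1$,
$$\varphi+x\varphi'=\eta(1-\tanh x)\big(x(1+\tanh x)-1\big).$$
The last factor has one simple zero $x_0>0$, and is bounded away from zero outside any neighbourhood of it. Centred Gaussian densities are uniformly bounded near $x_0$. The case $O=-1$ is symmetric, so (A3) holds.

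For $\eta\ge3$,
$$\Lambda(p)\ge\eta\,\mathbb E[3\operatorname{sech}^4x-2\operatorname{sech}^2x]=\eta\,\mathbb E[(\tanh x\operatorname{sech}^2x)'].$$
The last expectation equals $\mathbb E[x\tanh x\operatorname{sech}^2x]/(\mu^2+q)>0$ if $p\ne0$, and it equals 1 if $p=0$. So every compact set is expanding. Apply Proposition 4.1 and Theorem 3.2. □
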